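# The best convergence rate of memoryless step rules for an extragradient-like method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extragradient-like method of Huang, Ma and Liu finds a predictor $\bar x^k$ by a line search and then corrects along $(1-\theta)F(x^k)+\theta F(\bar x^k)$. We ask how fast it can be made by changing the corrector step. We allow every *memoryless rule*, that is, every function of the current predictor step and of the inner products of $x^k-\bar x^k$, $F(x^k)$ and $F(\bar x^k)$. The rule is required to converge on all solvable monotone Lipschitz variational inequalities. For $\theta\le0$ and for $\theta>1$, no such rule exists. For $0<\theta<1$, every such rule has error at least $c/\sqrt{k+1}$ on one strongly monotone affine problem over a three-dimensional ball, from one fixed starting point. The original rule attains this order under an error bound. Hence the R-linear rate claimed for the method fails, and $\theta=1$ is the only weight for which a memoryless rule can restore it. For all $\theta\in(0,1]$, we recover R-linear convergence under the original hypotheses with a constant step that depends on the Lipschitz constant.

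**MSC:** 90C33; 65K15

**Keywords:** variational inequality problem; extragradient-like method; step rule; lower bound; periodic orbit

## 1 Introduction

Let $K\subset R^n$ be nonempty, closed and convex, and let $F:R^n\to R^n$ be continuous. The variational inequality problem $\mathrm{VI}(F,K)$ asks for a point $x^*\in K$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in K. \tag{1.1}$$

We write $K^*$ for its solution set and $P_K$ for the projection onto $K$.

The extragradient method of Korpelevich [2] computes a predictor $\bar x^k=P_K[x^k-\alpha_kF(x^k)]$ and then takes a projected step from $x^k$ along $-F(\bar x^k)$. Khobotov [3] chose $\alpha_k$ by a local test, so that no Lipschitz constant is needed. Linear convergence of the extragradient method under an error bound is classical (see Tseng [4]). He [5], Sun [6] and Solodov and Tseng [7] developed corrector steps that are computed from a few inner products at the current iteration; see the survey [8].

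Huang, Ma and Liu [1] proposed the corrector $x^{k+1}=P_K[x^k-\beta_kd^k]$ with the mixed direction

$$d^k=\alpha_k\big[(1-\theta)F(x^k)+\theta F(\bar x^k)\big],\qquad 0<\theta\le1, \tag{1.2}$$

and the step

$$\beta_k=\theta(1-\mu)\frac{\|x^k-\bar x^k\|^2}{\|d^k\|^2}, \tag{1.3}$$

where $\mu\in(0,1)$ is the line search tolerance. They proved global convergence, stated an R-linear rate under an error bound [1, Theorem 3.2], and suggested that $\beta_k$ might be improved. However, the contraction factor in their rate proof tends to one. The proof gives only $O(k^{-1/2})$, and Example 4.1 shows that this order is exact.

The cause is that $\|d^k\|$ need not tend to zero at a boundary solution, so that $\beta_k\to0$. Steps of this kind also occur in the methods of Iusem and Svaiter [9] and Konnov [10], and their shortness motivated the method of Solodov and Svaiter [11]. For $\theta=1$ the defect disappears on taking $\beta_k=1$. This suggests the following question.

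*For which weights $\theta$ does some formula for $\beta_k$ make the direction (1.2) both globally and linearly convergent, and what is the best rate for the other weights?*

We answer it for all formulas built from $\alpha_k$ and the inner products of $x^k-\bar x^k$, $F(x^k)$ and $F(\bar x^k)$. We call such a formula a memoryless rule, and we call it admissible if it converges on all solvable monotone Lipschitz problems. We assume no continuity or homogeneity of the rule, and we do not require the distance to a solution to decrease. With the line search of [1], the answer is as follows.

| Weight | Best rate of an admissible memoryless rule under an error bound |
|---|---|
| $\theta\le0$ or $\theta>1$ | no admissible rule exists (Theorem 3.2) |
| $0<\theta<1$ | exactly of order $k^{-1/2}$ (Theorems 3.1 and 3.3) |
| $\theta=1$ | R-linear (known; see Theorem 3.3) |

The main result is the lower bound in the second row. Within this class of rules, any positive share of $F(x^k)$ in the direction destroys the linear rate, and (1.3) is already optimal in order. The lower bound does not cover rules that use earlier iterates, further projections, the counter $k$ or a Lipschitz constant. Theorem 3.4 shows that either of the last two is enough to beat it.

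The rate results we know for adaptive corrector steps are guarantees for particular rules. For example, Yoon, Choudhury, Greenberg and Loizou [12] recently proved a linear rate for a Polyak-type step with $\theta=1$, $K=R^n$ and $F$ strongly monotone. We know of no earlier lower bound covering all rules of the above form. The closest work in method is that of Goujaud, Taylor and Dieuleveut [13], who showed that every tuning of the heavy-ball method is either slow on quadratics or cycles on some smooth strongly convex function. We borrow this "slow or cyclic" strategy and the use of cycles over roots of unity. Here an arbitrary function replaces the tuning parameters, so the cycle must reproduce exactly the data that the rule sees on the slow problem.

Section 2 contains the preliminaries and the algorithm. The lower and upper bounds are proved in Section 3. Section 4 applies them to specific rules, and Section 5 concludes.

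## 2 Preliminaries and algorithm

We use the three hypotheses of [1, Theorem 3.2]. Put $R(x)=\|x-P_K[x-F(x)]\|$.

(a) $K^*\ne\emptyset$, and $F$ is pseudomonotone on $K$: for $x,y\in K$, $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$.

(b) $F$ is Lipschitz continuous on $K$ with constant $L>0$.

(c) There are $\tau,\delta>0$ such that $\operatorname{dist}(x,K^*)\le\tau R(x)$ for all $x\in K$ with $R(x)\le\delta$.

All three hold when $F$ is strongly monotone and Lipschitz (see [14]).

**Lemma 2.1** (see [14]) *A point $y\in K$ equals $P_K[w]$ if and only if $\langle w-y,y'-y\rangle\le0$ for all $y'\in K$. Consequently, if $x,y\in K$ and $x^+=P_K[x-w]$, then*

$$\|x^+-y\|^2\le\|x-y\|^2-\|x-x^+\|^2-2\langle w,x^+-y\rangle. \tag{2.1}$$

*In particular, $\|x-x^+\|^2\le\langle w,x-x^+\rangle$.*

Kirszbraun's theorem [15] says that a nonexpansive map from a subset of $R^n$ into $R^n$ has a nonexpansive extension to $R^n$. The next lemma is a standard consequence, in the manner of Minty [16].

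**Lemma 2.2** *Let finitely many pairs $(y_i,v_i)\in R^n\times R^n$ satisfy $\langle v_i-v_j,y_i-y_j\rangle>0$ for $i\ne j$. Then there is a strongly monotone Lipschitz map $F:R^n\to R^n$ with $F(y_i)=v_i$ for all $i$.*

*Proof* For small $\nu>0$, the vectors $w_i=v_i-\nu y_i$ satisfy $\langle w_i-w_j,y_i-y_j\rangle\ge\nu\|w_i-w_j\|^2$. Hence the map $y_i\mapsto y_i-2\nu w_i$ is nonexpansive. Extend it to a nonexpansive map $S$ on $R^n$ and take $F=\nu I+(I-S)/(2\nu)$. □

We also need the regularized gap function of Fukushima [17],

$$G(x)=\max_{y\in K}\Big\{\langle F(x),x-y\rangle-\tfrac12\|x-y\|^2\Big\},\quad x\in K.$$

The maximum is attained at $P_K[x-F(x)]$, and Lemma 2.1 gives $G(x)\ge\frac12R(x)^2$.

The following is the method of [1] with the corrector step left free.

**Algorithm 2.1**

Step 0. Choose $x^0\in K$, $l,\mu\in(0,1)$ and $\theta\in R$. Set $k:=0$.

Step 1. Let $\alpha_k$ be the first of the numbers $1,l,l^2,\dots$ for which $\bar x^k=P_K[x^k-\alpha_kF(x^k)]$ satisfies

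$$\alpha_k\|F(x^k)-F(\bar x^k)\|\le\mu\|x^k-\bar x^k\|. \tag{2.2}$$

Step 2. Put

$$a^k=x^k-\bar x^k,\qquad g^k=F(x^k),\qquad e^k=F(\bar x^k)-F(x^k).$$

If $a^k=0$, then $x^k\in K^*$, and all later iterates are set equal to $x^k$.

Step 3. Otherwise put $d^k=\alpha_k(g^k+\theta e^k)$, choose $\beta_k\ge0$, and set $x^{k+1}=P_K[x^k-\beta_kd^k]$. Increase $k$ by one and return to Step 1.

The parameters $l,\mu,\theta$ are fixed from now on. We write $\mathrm{Gr}(\cdot)$ for the Gram matrix of a list of vectors.

**Definition 2.1** A *memoryless rule* is a choice

$$\beta_k=\Phi\big(\alpha_k,\mathrm{Gr}(a^k,g^k,e^k)\big),$$

where $\Phi$ is any function with values in $[0,\infty)$. The function may depend on $l,\mu,\theta$.

**Definition 2.2** A memoryless rule is *admissible* if $\{x^k\}$ converges to a point of $K^*$ for every $n$, every $K$, every monotone Lipschitz $F$ with $K^*\ne\emptyset$, and every $x^0\in K$.

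**Remark 2.1** Constant steps and the step (1.3) are memoryless rules. So is every formula in $\alpha_k$, $x^k-\bar x^k$, $F(x^k)$ and $F(\bar x^k)$ that is invariant under linear isometries.

The last lemma of this section slightly sharpens [1, Lemma 3.1].

**Lemma 2.3** *Let $0<\theta\le1$ and assume* (a) *and* (b)*. Put $\underline\alpha=\min\{1,l\mu/L\}$ and $\Gamma_k=\alpha_k\langle g^k,a^k\rangle$. Then $\alpha_k\ge\underline\alpha$, and*

$$R(x^k)\le\|a^k\|/\underline\alpha,\qquad \Gamma_k\ge\|a^k\|^2,\qquad\Gamma_k\ge\underline\alpha^2G(x^k), \tag{2.3}$$

$$\langle d^k,x^k-x^*\rangle\ge\theta(1-\mu)\Gamma_k,\quad\forall x^*\in K^*. \tag{2.4}$$

*Proof* Every trial step not exceeding $\mu/L$ passes (2.2), so $\alpha_k\ge\underline\alpha$. The first inequality in (2.3) holds because $\|x-P_K[x-\alpha F(x)]\|/\alpha$ is nonincreasing in $\alpha$ [1, Lemma 2.3]. The second follows from Lemma 2.1.

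For the third, note that $\bar x^k$ maximizes $\alpha_k\langle g^k,x^k-y\rangle-\frac12\|x^k-y\|^2$ over $y\in K$, and that the maximum is at most $\Gamma_k$. At $y=(1-\alpha_k)x^k+\alpha_kP_K[x^k-g^k]$ this function has the value $\alpha_k^2G(x^k)$.

Finally, (a) gives $\langle F(y),y-x^*\rangle\ge0$ on $K$. Using this at $x^k$ and $\bar x^k$, and then (2.2), we get

$$\langle d^k,x^k-x^*\rangle\ge\theta\alpha_k\langle g^k+e^k,a^k\rangle\ge\theta\big(\Gamma_k-\mu\|a^k\|^2\big)\ge\theta(1-\mu)\Gamma_k.\qquad\square$$

## 3 Convergence analysis

We identify $R^2$ with $\mathbb C$, equipped with the real Euclidean inner product. A bar marks a quantity attached to the predictor and never means complex conjugation.

Our cycles contain a slow planar rotation, which we construct first. This construction needs $\theta\ne1$.

**Lemma 3.1** *Let $\theta>0$, $\theta\ne1$, $\beta>0$ and $0<\rho\le1$. For an integer $M\ge3$ put*

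$$\omega=\exp\Big(-\frac{2\pi i}M\Big),\qquad T=\frac\beta2\cot\frac\pi M,\qquad\eta=\frac2{(1-\theta)T},$$

$$z=\rho(1-i\theta\eta)\Big(\frac\beta2-iT\Big),\qquad\bar z=z-\rho,\qquad v=\rho,\qquad\bar v=\rho(1-i\eta).$$

*Then $\eta\to0$ as $M\to\infty$, and*

$$z-v=\bar z,\qquad z-\beta\big[(1-\theta)v+\theta\bar v\big]=\omega z, \tag{3.1}$$

$$\varepsilon:=\langle v,z\rangle=\rho^2\Big(\frac\beta2-\frac{2\theta}{1-\theta}\Big),\qquad\bar\varepsilon:=\langle\bar v,\bar z\rangle>0. \tag{3.2}$$

*Moreover, for every $\lambda\in\mathbb C$ with $|\lambda|=1$,*

$$\begin{aligned}
\langle\lambda v-v,\lambda z-z\rangle&=|1-\lambda|^2\varepsilon,\\
\langle\lambda\bar v-\bar v,\lambda\bar z-\bar z\rangle&=|1-\lambda|^2\bar\varepsilon,\\
\langle\lambda v-\bar v,\lambda z-\bar z\rangle&=\tfrac12|1-\lambda|^2(\varepsilon+\bar\varepsilon)+\eta\varepsilon\operatorname{Im}\lambda.
\end{aligned} \tag{3.3}$$

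*Proof* Clearly $T\to\infty$, so $\eta\to0$. Since $(1-\omega)^{-1}=\frac12-\frac i2\cot\frac\pi M$, we have $(1-\omega)z=\beta\rho(1-i\theta\eta)$. This gives (3.1). Next,

$$\operatorname{Re}z=\rho(\beta/2-\theta\eta T),\qquad\operatorname{Im}z=-\rho(T+\theta\eta\beta/2).$$

With $(1-\theta)\eta T=2$, we obtain the stated value of $\varepsilon$ and $\bar\varepsilon=\rho^2(1+\beta/2+\theta\eta^2\beta/2)>0$.

The first two identities in (3.3) are immediate. The left side of the third equals

$$\varepsilon+\bar\varepsilon-\big(\langle v,\bar z\rangle+\langle\bar v,z\rangle\big)\operatorname{Re}\lambda-\big(\langle iv,\bar z\rangle+\langle\bar v,iz\rangle\big)\operatorname{Im}\lambda.$$

At $\lambda=1$ it equals $\langle i\eta\rho,\rho\rangle=0$, so the first bracket is $\varepsilon+\bar\varepsilon$. The second bracket is $\rho\operatorname{Im}z-\rho\operatorname{Im}z-\rho\eta\operatorname{Re}z=-\eta\varepsilon$. Since $1-\operatorname{Re}\lambda=\frac12|1-\lambda|^2$, the identity follows. □

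For $0<\theta<1$ and small $\beta$ we have $\varepsilon<0$, so the rotation alone is not monotone. We compensate with a second motion. In it, the iterates jump between nearly opposite sides of a thin cone, while all predictors fall on the apex. The map $F$ changes greatly between consecutive iterates, but the test (2.2) does not detect this.

**Lemma 3.2** *Let $0<\theta<1$, $s=\theta\mu^2/50$ and $\beta>0$. Let $a\ne0$, $g$, $e$ be vectors in a Euclidean space such that*

$$\langle a,e\rangle=-s\|a\|^2,\qquad\frac\mu2\|a\|\le\|e\|\le\mu\|a\|,\qquad|\langle g,e\rangle|\le\frac12\|g\|\|e\|, \tag{3.4}$$

$$H:=\frac{\langle g,a\rangle}{\|a\|^2}-1\ge\frac{16}{1-\theta}, \tag{3.5}$$

$$\min\{\beta,1\}\,\|g\|^2\ge\Big(\frac{40H}{\theta\mu}\Big)^2\|a\|^2. \tag{3.6}$$

*Then there are a polytope $K\subset R^7$, a strongly monotone Lipschitz map $F$ and a point $x^0\in K$ for which Algorithm 2.1 with $\beta_k\equiv\beta$ produces a nonconstant periodic sequence, with*

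$$\alpha_k=1,\qquad\mathrm{Gr}(a^k,g^k,e^k)=\mathrm{Gr}(a,g,e),\quad\forall k\ge0.$$

*Proof* For $c>0$, replacing $(K,F,x^0)$ by $(cK,cF(\cdot/c),cx^0)$ multiplies all vectors in the algorithm by $c$. We may therefore assume $\|a\|=1$.

*Step 1: construction.* Define

$$\sigma=\frac\mu5,\qquad r=\frac{\theta\mu}{10},\qquad h=\frac r2\sqrt{\min\{\beta,1\}},\qquad\rho=\sqrt{1-r^2-h^2},$$

$$B=\frac H2+h^2-\frac{r^2}8,\qquad\kappa=\frac Bh-\frac{2h}\beta.$$

Then

$$\sigma r=s,\qquad\theta\sigma=2r,\qquad 2h^2/\beta\le r^2/2,\qquad\kappa>0. \tag{3.7}$$

Let $M$ be a large odd integer, and put $\zeta=-\exp(-\pi i/M)$. Then $\zeta^M=1$ and $\zeta^2=\omega$. Take $z,\bar z,v,\bar v$ from Lemma 3.1, and set

$$p=\frac{h(1-\zeta)}\beta-\kappa\zeta,\qquad A=h\operatorname{Re}p,\qquad q=\frac{r^2+h^2+H-A}r.$$

As $M\to\infty$ we have $\zeta\to-1$, and hence

$$hp\to B,\qquad A\to B,\qquad rq\to\frac H2+\frac{9r^2}8. \tag{3.8}$$

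The numbers $\sigma,r,h,\rho,B,\kappa,\varepsilon$ do not depend on $M$.

In $R^7=\mathbb C\times\mathbb C\times R\times R^2$, put

$$\begin{aligned}
x^0&=(z,h,r,0),& g^0&=(v,p,q,g''),\\
\bar x^0&=(\bar z,0,0,0),&\bar g^0&=(\bar v,p,q-\sigma,g''+e''),
\end{aligned}$$

where $g'',e''\in R^2$ are chosen in Step 2. Let $U$ be the isometry that multiplies the first component by $\zeta^2$, multiplies the second by $\zeta$, and fixes the others. It has order $M$. Let $x^j,\bar x^j,g^j,\bar g^j$ be the images of the four vectors under $U^j$, and put

$$K=\operatorname{conv}\{x^j,\bar x^j:0\le j<M\}.$$

*Step 2: the Gram matrix.* Write $g'=(v,p,q)$ and $e'=(-i\eta\rho,0,-\sigma)$. Then

$$a^0:=x^0-\bar x^0=(\rho,h,r,0),\qquad g^0=(g',g''),\qquad e^0:=\bar g^0-g^0=(e',e'').$$

The inner products involving $a^0$ already have the required values:

$$\|a^0\|=1,\qquad\langle a^0,g^0\rangle=\rho^2+A+rq=1+H,\qquad\langle a^0,e^0\rangle=-s.$$

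Both limits in (3.8) lie in $(0,0.6H)$, and $r\ge2h$. Thus $\lim\|g'\|^2\le1+0.45H^2/h^2<H^2/h^2$. Also $\|e'\|\to\mu/5$. Condition (3.6) says that $\|g\|\ge2H/h$, and (3.4) gives $\|e\|\ge\mu/2$. Hence, for large $M$,

$$\|g'\|\le\tfrac12\|g\|,\qquad\|e'\|\le\tfrac12\|e\|.$$

By the last condition in (3.4), for all real $\xi,\chi$,

$$\|\xi g'+\chi e'\|^2\le\tfrac12\big(\xi^2\|g\|^2+\chi^2\|e\|^2\big)\le\|\xi g+\chi e\|^2.$$

So $\mathrm{Gr}(g,e)-\mathrm{Gr}(g',e')$ is positive semidefinite. Choose $g'',e''\in R^2$ with this Gram matrix. Then $\mathrm{Gr}(a^0,g^0,e^0)=\mathrm{Gr}(a,g,e)$.

*Step 3: the projections.* All points of $K$ have last component zero, so that component can be ignored in Lemma 2.1. By (3.1),

$$\bar w:=x^0-g^0-\bar x^0=(0,\,h-p,\,r-q,\,*).$$

Thus $\langle\bar w,\bar x^j-\bar x^0\rangle=0$ for all $j$, and

$$\langle\bar w,x^j-\bar x^0\rangle\le|hp-h^2|+r^2-rq.$$

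The right side does not depend on $j$, and by (3.8) it tends to $-r^2/4$. Hence $\bar x^0=P_K[x^0-g^0]$ for large $M$.

Let $d^0=g^0+\theta e^0$. By (3.1), (3.7) and the definition of $p$,

$$w:=\beta^{-1}(x^0-\beta d^0-x^1)=(0,\,\kappa\zeta,\,2r-q,\,*).$$

For all $j$ we obtain

$$\langle w,x^j-x^1\rangle=\kappa h(\operatorname{Re}\zeta^{j-1}-1)\le0,\qquad\langle w,\bar x^j-x^1\rangle=-(\kappa h+2r^2-rq).$$

By (3.7) and (3.8),

$$\kappa h+2r^2-rq\to h^2+\frac{3r^2}4-\frac{2h^2}\beta\ge\frac{r^2}4.$$

Hence $x^1=P_K[x^0-\beta d^0]$ for large $M$. Since $UK=K$, it follows that

$$\bar x^j=P_K[x^j-g^j],\qquad x^{j+1}=P_K\big[x^j-\beta\big((1-\theta)g^j+\theta\bar g^j\big)\big],\quad\forall j. \tag{3.9}$$

*Step 4: monotonicity.* By (3.5) and (3.8), $E:=A-8\theta/(1-\theta)$ is positive for large $M$. Put $\lambda=\zeta^j$. We apply (3.3) with $\lambda^2$ in place of $\lambda$, and use

$$|1-\lambda^2|^2\le4|1-\lambda|^2,\qquad\varepsilon\ge-\frac{2\theta}{1-\theta},\qquad\bar\varepsilon>0.$$

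For $0<j<M$ we have $\lambda^2\ne1$, and therefore

$$\langle g^j-g^0,x^j-x^0\rangle=|1-\lambda^2|^2\varepsilon+|1-\lambda|^2A\ge|1-\lambda|^2E>0,$$

$$\langle\bar g^j-\bar g^0,\bar x^j-\bar x^0\rangle=|1-\lambda^2|^2\bar\varepsilon>0.$$

For every $j$,

$$\begin{aligned}
\langle g^j-\bar g^0,x^j-\bar x^0\rangle&=\tfrac12|1-\lambda^2|^2(\varepsilon+\bar\varepsilon)+\eta\varepsilon\operatorname{Im}(\lambda^2)+\tfrac12|1-\lambda|^2A-h\operatorname{Im}p\,\operatorname{Im}\lambda+s\\
&\ge\tfrac12|1-\lambda|^2E+s-|\eta\varepsilon|-h|\operatorname{Im}p|.
\end{aligned}$$

Since $\eta\to0$ and $\operatorname{Im}p\to0$, this is positive for all $j$ once $M$ is large.

Fix an odd $M$ for which Steps 2–4 hold. By invariance under $U$, the $2M$ pairs $(x^j,g^j)$ and $(\bar x^j,\bar g^j)$ satisfy the hypothesis of Lemma 2.2. Let $F$ be the map it provides. By (3.4) and Step 2, the first trial step $\alpha=1$ passes (2.2) at every $x^j$. Then (3.9) shows that the algorithm generates $\{x^j\}$, which has period $M$. The Gram matrix is the same at every iteration because $U$ is an isometry. □

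We now define the slow problem. Let $0<\theta<1$ and

$$s=\frac{\theta\mu^2}{50},\qquad N=\frac{36}{1-\theta},\qquad\gamma=s+i\sqrt{\mu^2-s^2}.$$

On $R^3=\mathbb C\times R$ take

$$K_0=\{x:\|x\|\le1\},\qquad F_0(z,y)=\big(\gamma z,\ s(y-1)-N\big). \tag{3.10}$$

The map $F_0$ is affine and $\mu$-Lipschitz, and $\langle F_0(x)-F_0(x'),x-x'\rangle=s\|x-x'\|^2$. The unique solution is $x^*=(0,1)$.

**Theorem 3.1** *Let $0<\theta<1$. There are $x^0\in K_0$ and $c>0$, depending only on $\theta$ and $\mu$, such that every memoryless rule has at least one of the following properties.*

(i) *It produces a nonconstant periodic sequence for some strongly monotone Lipschitz problem on a polytope in $R^7$.*

(ii) *On $\mathrm{VI}(F_0,K_0)$, started from $x^0$, it satisfies*

$$\|x^k-x^*\|\ge\frac c{\sqrt{k+1}},\quad\forall k\ge0.$$

*In particular,* (ii) *holds for every admissible rule.*

*Proof* Consider one iteration for (3.10) from a point $x=(z,\sqrt{1-t^2})$ with $|z|=t>0$, and omit the index $k$. Since $F_0$ is $\mu$-Lipschitz, $\alpha=1$ and $\|e\|\le\mu\|a\|$. Also $\langle a,e\rangle=-s\|a\|^2$ and $\|g\|\ge N$.

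As $t\to0$ we have $\|x-g\|=1+N+O(t^2)$, so $\bar x=(x-g)/\|x-g\|$. With $b=(N+\gamma)/(N+1)$, this gives

$$\bar x=\Big(\frac{1-\gamma}{1+N}z,\,1\Big)+O(t^2),\qquad a=(bz,0)+O(t^2),$$

$$e=(-\gamma bz,0)+O(t^2),\qquad g=(0,-N)+O(t).$$

Here $\frac12<|b|<1$ and $|\gamma|=\mu$. Hence $\|e\|/\|a\|\to\mu$ and $\langle g,e\rangle/(\|g\|\|e\|)\to0$.

Further, $g=a-(\|x-g\|-1)\bar x$. Since $x$ and $\bar x$ are unit vectors, $\langle\bar x,a\rangle=-\frac12\|a\|^2$. Thus

$$H=\frac{\|x-g\|-1}2\to\frac N2=\frac{18}{1-\theta}.$$

Put $C=(N+3)(40/(\theta\mu))^2$. We can choose $t_0>0$, depending only on $\theta$ and $\mu$, such that $Ct_0^2\le\frac14$ and, whenever $0<t\le t_0$:

- conditions (3.4) and (3.5) hold, and $H\le N$;
- $t/2\le\|a\|\le t$;
- the first component of $\bar x$ has modulus at most $t$.

Let $\Phi$ be a rule for which (i) fails. Let $0<t\le t_0$, and let $\beta=\Phi(1,\mathrm{Gr}(a,g,e))$ be its step at $x$. We claim that

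$$\beta<\Big(\frac{40t}{\theta\mu}\Big)^2. \tag{3.11}$$

Suppose not. The right side is less than one, so it is at most $\min\{\beta,1\}$. Together with $\|g\|\ge N\ge H$ and $\|a\|\le t$, this gives (3.6). Run $\Phi$ on the problem supplied by Lemma 3.2. By induction, it receives the argument $(1,\mathrm{Gr}(a,g,e))$ at every iteration, returns $\beta$, and follows the periodic sequence. This is (i), a contradiction. So (3.11) holds.

Write $d=(d',-d'')$. Then $|d'|\le\mu t$ and $N\le d''\le N+1$. Therefore

$$1+\beta\le\langle x-\beta d,x\rangle\le\|x-\beta d\|\le1+(N+2)\beta.$$

The next iterate is thus $(x-\beta d)/\|x-\beta d\|$, which lies on the upper unit hemisphere. The modulus $t^+$ of its first component satisfies

$$t\ge t^+\ge\frac{(1-\beta)t}{1+(N+2)\beta}\ge t\big(1-(N+3)\beta\big)\ge t(1-Ct^2)>0.$$

Start from $x^0=(t_0,\sqrt{1-t_0^2})$, and let $t_k$ be the modulus of the first component of $x^k$. By induction, the last display applies at every iteration. Since $(1-u)^{-2}\le1+4u$ on $[0,\frac14]$,

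$$t_{k+1}^{-2}\le t_k^{-2}+4C\le t_k^{-2}+t_0^{-2}.$$

Hence $\|x^k-x^*\|\ge t_k\ge t_0/\sqrt{k+1}$. □

For weights outside $(0,1]$, convergence itself cannot be guaranteed.

**Theorem 3.2** *If $\theta\le0$ or $\theta>1$, then no memoryless rule is admissible.*

*Proof* For $\theta\le0$, take $K=\mathbb C$ and $F(z)=i\mu z$, so that $K^*=\{0\}$. Then $\alpha_k=1$ and $x^{k+1}=(1-\beta_k\theta\mu^2-i\beta_k\mu)x^k$. Thus $|x^k|$ never decreases.

Let $\theta>1$, $r=\mu/2$ and $\rho=\sqrt{1-r^2}$. Given $\beta>0$ and a large $M$, apply Lemma 3.1. In $\mathbb C\times R\times R$, put $K=\mathbb C\times R\times\{0\}$ and

$$x^j=(\omega^jz,r,0),\qquad\bar x^j=(\omega^j\bar z,0,0),\qquad g^j=(\omega^jv,r,0),$$

$$\bar g^j=\Big(\omega^j\bar v,\ r-\frac r\theta,\ \sqrt{\mu^2-r^2/\theta^2-\eta^2\rho^2}\Big).$$

The relations (3.9) follow from (3.1). With $a^j=x^j-\bar x^j$ and $e^j=\bar g^j-g^j$, we have

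$$g^j=a^j,\qquad\|a^j\|=1,\qquad\|e^j\|=\mu,\qquad\langle a^j,e^j\rangle=-r^2/\theta.$$

So $\mathrm{Gr}(a^j,g^j,e^j)$ is a matrix $\mathcal G$ that does not depend on $j$, $\beta$ or $M$.

Both $\varepsilon$ and $\bar\varepsilon$ are now positive. By (3.3), the pairs $(x^j,g^j)$, $0\le j<M$, are strictly monotone among themselves, and so are the pairs $(\bar x^j,\bar g^j)$. For large $M$ we also have

$$\langle g^j-\bar g^0,x^j-\bar x^0\rangle\ge r^2/\theta-|\eta|\varepsilon>0,\quad\forall j.$$

By rotational symmetry, Lemma 2.2 applies. For each $\beta>0$ it gives a strongly monotone Lipschitz problem on which the constant step $\beta$ cycles, with $\alpha_k=1$ and Gram matrix $\mathcal G$.

If $\Phi(1,\mathcal G)>0$, take $\beta=\Phi(1,\mathcal G)$; then $\Phi$ cycles. If $\Phi(1,\mathcal G)=0$, take any of these problems; then the iterates stay at $x^0\notin K^*$. □

The matching upper bounds are essentially known, and we include them to complete the classification. Part (i) is what the argument of [1] proves. Part (ii) goes back to [2–4].

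**Theorem 3.3** *Assume* (a) *and* (b)*.*

(i) *For $0<\theta\le1$ and the rule* (1.3)*, the iterates converge to some $x^\infty\in K^*$. Under* (c)*, $\|x^k-x^\infty\|=O(k^{-1/2})$.*

(ii) *For $\theta=1$ and $\beta_k\equiv1$, the iterates converge to some $x^\infty\in K^*$. Under* (c)*, the convergence is R-linear.*

*In particular, both rules are admissible.*

*Proof* We may assume $a^k\ne0$ for all $k$. Let $x^*\in K^*$. In case (i), (2.3) and (2.4) show that $d^k\ne0$ and

$$\|x^{k+1}-x^*\|^2\le\|x^k-\beta_kd^k-x^*\|^2\le\|x^k-x^*\|^2-\theta^2(1-\mu)^2\frac{\|a^k\|^4}{\|d^k\|^2}.$$

In case (ii), apply (2.1) to the corrector with $y=x^*$ and to the predictor with $y=x^{k+1}$. Together with $\langle F(\bar x^k),\bar x^k-x^*\rangle\ge0$ and (2.2), this gives

$$\begin{aligned}
\|x^{k+1}-x^*\|^2&\le\|x^k-x^*\|^2-\|a^k\|^2-\|\bar x^k-x^{k+1}\|^2+2\alpha_k\langle e^k,\bar x^k-x^{k+1}\rangle\\
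&\le\|x^k-x^*\|^2-(1-\mu^2)\|a^k\|^2.
\end{aligned}$$

In both cases $\{x^k\}$ and $\{d^k\}$ are bounded and $a^k\to0$. By (2.3), $R(x^k)\to0$, so every cluster point is a solution. Since the distance to each solution is nonincreasing, $x^k\to x^\infty\in K^*$. For the same reason $\|x^k-x^\infty\|^2\le4D_k$, where $D_k=\operatorname{dist}(x^k,K^*)^2$.

Under (c), $D_k\le(\tau/\underline\alpha)^2\|a^k\|^2$ for large $k$. So there is $c'>0$ such that, for large $k$, $D_{k+1}\le D_k-c'D_k^2$ in case (i) and $D_{k+1}\le(1-c')D_k$ in case (ii). The first recursion gives $D_k=O(1/k)$, and the second gives geometric decay. □

Finally, we show that the barrier of Theorem 3.1 disappears if the step may depend on $L$ or on $k$. The proof adds a multiple of the gap function to the squared distance.

**Theorem 3.4** *Let $0<\theta\le1$, assume* (a)–(c)*, and put*

$$\hat\beta=\frac{\theta(1-\mu)\underline\alpha^2}{4(L+2)^2}.$$

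*Suppose that $\sum_k\beta_k=\infty$ and that $\beta_k\le\hat\beta$ for all $k\ge k_0$. Then $\{x^k\}$ converges to some $x^\infty\in K^*$, and for some $c>0$,*

$$\|x^k-x^\infty\|=O\Big(\exp\Big(-c\sum_{j<k}\beta_j\Big)\Big).$$

*Proof* Let $k\ge k_0$. Write $x=x^k$, $x^+=x^{k+1}$, $u=x-x^+$ and $Q=\langle d,u\rangle$, and omit the other indices. By Lemma 2.1, $Q\ge0$ and $\|u\|^2\le\beta Q$. For $x^*\in K^*$, (2.1) and (2.4) give

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-2\theta(1-\mu)\beta\Gamma+2\beta Q. \tag{3.12}$$

Insert $y=P_K[x^+-F(x^+)]$ in the maximum defining $G(x)$. This yields

$$G(x)\ge G(x^+)+\langle g,u\rangle+\langle g-F(x^+)-u,\,x^+-y\rangle-\tfrac12\|u\|^2.$$

By (b), (2.2) and (2.3),

$$\langle g,u\rangle\ge Q-\frac{\|a\|\|u\|}{\underline\alpha},\qquad\|g-F(x^+)-u\|\le(L+1)\|u\|,$$

$$\|x^+-y\|=R(x^+)\le\frac{\|a\|}{\underline\alpha}+(L+2)\|u\|.$$

With $\Lambda=(L+2)/\underline\alpha$, we conclude that

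$$G(x^+)\le G(x)-Q+\Lambda\|a\|\|u\|+\Lambda^2\|u\|^2.$$

Since $\|u\|^2\le\beta Q$ and $\Lambda^2\beta\le\frac14$, we have $\Lambda\|a\|\|u\|\le Q/4+\Lambda^2\beta\|a\|^2$ and $\Lambda^2\|u\|^2\le Q/4$. As $\|a\|^2\le\Gamma$,

$$G(x^+)\le G(x)-Q/2+\Lambda^2\beta\Gamma. \tag{3.13}$$

Multiply (3.13) by $4\hat\beta=\theta(1-\mu)/\Lambda^2$ and add (3.12). With $c_1=\theta(1-\mu)\underline\alpha^2$, the last inequality in (2.3) gives

$$\|x^+-x^*\|^2+4\hat\beta G(x^+)\le\|x-x^*\|^2+4\hat\beta G(x)-c_1\beta G(x). \tag{3.14}$$

Put $W_k=\operatorname{dist}(x^k,K^*)^2+4\hat\beta G(x^k)$. Choosing $x^*$ nearest to $x^k$, we get $W_{k+1}\le W_k-c_1\beta_kG(x^k)$.

If $R(x^k)\le\delta$, then $\operatorname{dist}(x^k,K^*)^2\le2\tau^2G(x^k)$. Otherwise $G(x^k)>\delta^2/2$, while $W_k\le W_{k_0}$. In either case $W_k\le c_2G(x^k)$ with $c_2$ independent of $k$. Hence

$$W_k\le W_{k_0}\exp\Big(-\frac{c_1}{c_2}\sum_{k_0\le j<k}\beta_j\Big)\to0.$$

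Applying (3.14) repeatedly with $x^*$ nearest to $x^k$ shows that $\|x^j-x^k\|\le2\sqrt{W_k}$ for all $j\ge k$. So the sequence is Cauchy, its limit lies in $K^*$, and the stated rate holds. □

**Corollary 3.1** *Let $0<\theta\le1$ and assume* (a)–(c)*. Every constant step in $(0,\hat\beta]$ gives R-linear convergence. The steps $\beta_k=1/\log(k+2)$, which do not use $L$, give $\|x^k-x^\infty\|=O(\exp(-ck/\log k))$ for some $c>0$.*

## 4 Examples

Both examples are exact and involve no numerical computation.

**Example 4.1** The rule (1.3) is sublinear even on a half-plane, for every $\theta\in(0,1]$. Let

$$K=R\times[0,\infty),\qquad F(x)=\mu x+(0,1),\qquad x^0=(1,0).$$

Conditions (a)–(c) hold, and $x^*=0$. We have $\alpha_k=1$ and $x^k=(t_k,0)$, where

$$t_{k+1}=t_k-\frac{b\,t_k^3}{1+\mu^2(1-\theta\mu)^2t_k^2},\qquad b=\theta\mu^3(1-\mu)(1-\theta\mu)\in(0,1).$$

Thus $t_k$ decreases to zero and $t_{k+1}^{-2}-t_k^{-2}\to2b$. It follows that

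$$\lim_{k\to\infty}\sqrt k\,\|x^k-x^*\|=(2b)^{-1/2}.$$

This contradicts [1, Theorem 3.2]. That theorem does hold when $K=R^n$. In that case $\|d^k\|\le(1+\mu)\|a^k\|$, and the proof of Theorem 3.3(i) gives a linear rate.

**Example 4.2** Let $0<\theta<1$ and $c>0$. Three natural ways to lengthen the step (1.3) are

$$\beta_k=c,\qquad\beta_k=c\Big(\frac{\|a^k\|}{\|d^k\|}\Big)^p\quad(0<p<2),\qquad\beta_k=\frac{\theta\langle a^k,a^k+\alpha_ke^k\rangle}{\|a^k+\theta\alpha_ke^k\|^2}.$$

At $\theta=1$ the third formula is the projection and contraction step (see [5, 8]). By (2.2), it is always at least $\theta(1-\mu)/(1+\mu)^2$.

At the points used in the proof of Theorem 3.1, $\|a\|\ge t/2$ and $\|d\|\le N+2$. So each of the three rules violates (3.11) for small $t$. Each therefore has a nonconstant periodic orbit on some strongly monotone Lipschitz problem. This holds however small $c$ and $\mu$ are, and however close $\theta$ is to one.

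## 5 Conclusion

We have determined, for every real $\theta$, the best order of convergence that an admissible memoryless rule can guarantee for the direction and line search of Huang, Ma and Liu. For $0<\theta<1$ it is $k^{-1/2}$ under an error bound, and their step attains it. A rule that is faster on the ball problem (3.10) must cycle on another strongly monotone problem that presents it with the same inner products. A linear rate is possible in this class only for $\theta=1$. It returns for all $\theta\in(0,1]$ when the step may depend on the Lipschitz constant.

We have not determined the largest safe constant step as a function of $L$, and we do not claim that $\hat\beta$ is sharp. We also leave open whether the lower bound persists when the slow problem must have a polyhedral feasible set.
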